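\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\Vest}{V_{\rm est}}
\newcommand{\tVest}{\tilde V_{\rm est}}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bG}{\mathbf G}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Gradient conjugate priors in any dimension:\\ global dynamics and exact rates for general data}
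\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurevich and Stuke showed that the gradient conjugate prior (GCP) flow drives the predictive Student's t-distribution to the ground truth, provided that the data are scalar and normal and their mean has already been learned. We remove all three restrictions. For any distribution on $\bbR^d$ with a bounded density and a logarithmic moment, every trajectory of the full normal-Wishart flow either converges to an equilibrium or escapes to the normal distribution with the correct mean and covariance. Escape is impossible if Mardia's excess kurtosis is positive. If it is negative, an open set of trajectories escapes, and the degrees of freedom grow as $t^{1/3}$. We exhibit a class of light-tailed distributions, closed under products and invertible affine maps, for which all trajectories escape. It contains the normal distributions. For these, the degrees of freedom grow as $t^{1/4}$, the error of the predictive covariance decays as $t^{-1/2}$, and that of a corrected covariance as $t^{-3/2}$. All leading constants are explicit.
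\end{abstract}

\tableofcontents

\section{Introduction}

A neural network can quantify the uncertainty of its predictions by returning the parameters of a conjugate prior for the unknown mean and variance of the target. Gurevich and Stuke~\cite{GS18} proposed to train such networks by the {\em gradient conjugate prior (GCP) update} and identified it with gradient ascent for the likelihood of the predictive Student's t-distribution. The same likelihood, with a regularizer, underlies deep evidential regression~\cite{Amini} and its multivariate version~\cite{ML21}. Experiments in~\cite{MGL23} indicate that the uncertainty reported by these networks largely reflects how fast their outputs converge. It is therefore useful to know where the outputs go and at what speed.

The main result of~\cite{GS18}, Theorem~3.2, describes the averaged dynamics of the parameters $m,\alpha,\beta,\nu$ of a normal-gamma prior. For scalar normal data, and with $m$ frozen at the true mean, it states that $\alpha\to\infty$, $\beta\to\beta_*$, and $\nu\to0$, eventually monotonically. As a consequence, the predictive variance tends to the true one. No rate in time is given, and multivariate and contaminated data are listed as open directions in~\cite[Sec.~7]{GS18}. The sequel~\cite{GS19} constructs a finite equilibrium for a scalar normal distribution with a small proportion of outliers.

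The stationary problem has a longer history. Mardia's kurtosis~\cite{Mardia} is known to govern the derivative of Student's t-likelihood at the normal boundary of the model, see~\cite{FSC} and, in the scalar case,~\cite{Hjort,FFM}. For a finite sample with known location, Hasannasab et al.~\cite[Theorem~3.2]{HHLS} proved that either the likelihood attains its maximum or the maximizing sequences approach a normal distribution. The dependence of the fitted scatter matrix on the degrees of freedom is studied in~\cite{ABP}. These results do not determine the fate of a trajectory. The likelihood is not concave, and both outcomes can occur for the same data (Remark~\ref{rBistable}).

We study the full flow, with $m$ free, in any dimension, and for general data. Theorem~\ref{thMain} shows that {\em every trajectory either converges to an equilibrium or learns the exact mean and covariance}, and it gives the kurtosis threshold and the rates for the second outcome. Theorem~\ref{thLight} excludes equilibria for a class of light-tailed distributions, which need not be elliptical. For these data the second outcome holds for all initial conditions. Theorem~\ref{thGauss} gives the exact asymptotics for normal data. In particular, the variance correction, which was designed in~\cite{GS18} for finite $\alpha$, turns out to {\em triple the convergence exponent} when $\alpha\to\infty$. As far as we know, these rates are new even in the setting of~\cite{GS18}.

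The phase-plane argument of~\cite{GS18} is not available in this generality. We add the normal distributions to the phase space as a boundary, use the \L ojasiewicz inequality in the interior, and separate slow and fast variables near the boundary. Equilibria are excluded by a comparison of Laplace transforms.

Section~\ref{secMotivation} introduces the model. Section~\ref{secDynamics} contains the three theorems and their proofs. Sections~\ref{secOutliers} and~\ref{secNN} apply them to outliers, finite samples, and networks, and Sec.~\ref{secConclusion} lists open questions. The auxiliary lemmas are proved in Appendices~\ref{appF}--\ref{appGauss}.

\section{Motivation}\label{secMotivation}

\subsection{The normal-Wishart prior}

Random variables are set in bold. The data $\by\in\bbR^d$ have distribution $q$, and $h:=d/2$. We denote by $\cP$ the cone of positive definite $d\times d$ matrices and by $\preceq$ the order of quadratic forms. Symmetric matrices carry the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The letters $c,C$ stand for positive constants that may change from line to line.

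The conjugate prior for the mean $\mu$ and the precision matrix $\Lambda$ of a normal vector is
$$
p(\mu,\Lambda)\propto(\det\Lambda)^{\alpha-1/2}\exp\left(-\tr(B\Lambda)-\frac\nu2(\mu-m)^T\Lambda(\mu-m)\right),
$$
where $(m,\alpha,B,\nu)\in\Omega:=\bbR^d\times(0,\infty)\times\cP\times(0,\infty)$. For $d=1$, this is the prior of~\cite{GS18} with $B=\beta$. Set
$$
S:=\frac{\nu+1}{\nu}B,\qquad \bQ:=\frac12(\by-m)^TS^{-1}(\by-m).
$$
The predictive distribution $p_{\rm pred}$ is Student's t with $2\alpha$ degrees of freedom. For $\alpha>1$, it has mean $m$ and covariance $\Vest:=S/(\alpha-1)$.

\subsection{The GCP update}

By~\cite[Lemma~2.1]{GS18}, which holds for any prior, the averaged GCP update is a gradient descent step for $L:=-\bbE\ln p_{\rm pred}(\by)$. Explicitly,
\begin{equation}\label{eqL}
L(m,\alpha,S)=\ln\frac{\Gamma(\alpha)}{\Gamma(\alpha+h)}+\frac12\ln\det(2\pi S)+(\alpha+h)\,\bbE\ln(1+\bQ).
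\end{equation}

\section{Dynamics of $m,\alpha,B,\nu$}\label{secDynamics}

\subsection{Dynamical system for $m,\alpha,B,\nu$}

With equal learning rates, as in~\cite{GS18}, we obtain the following system in $\Omega$:
\begin{equation}\label{eqODE}
\dot m=-\nabla_mL,\qquad\dot\alpha=-\partial_\alpha L,\qquad\dot B=-\nabla_BL,\qquad\dot\nu=-\partial_\nu L.
\end{equation}
Its equilibria correspond to the critical points of $L(m,\alpha,S)$. We say that a trajectory {\em escapes} if $\alpha(t)\to\infty$ as $t\to\infty$.

\begin{condition}\label{condData}
$\bbE\ln(1+|\by|)<\infty$ and $\inf\limits_{|e|=1,\,b\in\bbR}\bbE\ln|e^T\by-b|>-\infty$.
\end{condition}

If $q$ has a bounded density, the first requirement implies the second, because
$$
\Pr(|e^T\by-b|<\exp(-r))\le\Pr(|\by|>\exp(r/d))+C\exp(-r/d).
$$

If $\bbE|\by|^2<\infty$, we set $m_*:=\bbE\by$, $V:=\Cov\by$, and $\bz:=V^{-1/2}(\by-m_*)$. {\em Mardia's excess kurtosis} is
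$$
\kappa:=\bbE|\bz|^4-d(d+2)\in(-\infty,\infty].
$$
If $\bbE|\by|^6<\infty$, we also set
$$
\chi:=\frac{d(d+1)(d+2)}{24}+\frac{\bbE|\bz|^6}{12}-\frac{\big|\bbE[|\bz|^2\bz]\big|^2}{4}-\frac{\big\|\bbE[|\bz|^2\bz\bz^T]\big\|^2}{8}.
$$
For a normal distribution, $\kappa=0$ and $\chi=d(d+2)/8$.

\subsection{Estimation of the mean and covariance}

\subsubsection{General data}

\begin{theorem}\label{thMain}
Let Condition~\ref{condData} hold.
\begin{enumerate}
\item\label{i1} Every trajectory of~\eqref{eqODE} exists for all $t\ge0$ and preserves the quantity
$$
\beta_*:=\left(\|B\|^2+\nu^2+2\nu^3/3\right)^{1/2}.
$$
It either converges to an equilibrium in $\Omega$ or escapes.

\item\label{i2} If a trajectory escapes, then $\bbE|\by|^4<\infty$, $\kappa\le0$, and
\begin{equation}\label{eqLimits}
m\to m_*,\qquad\Vest\to V,\qquad B\to\frac{\beta_*V}{\|V\|},\qquad\alpha\nu\to\frac{\beta_*}{\|V\|}.
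\end{equation}

\item\label{i3} Let $\kappa<0$. Then the initial conditions of the escaping trajectories form a nonempty open set. On each such trajectory, $\alpha\sim(3|\kappa|t/8)^{1/3}$ and
\begin{align*}
\alpha\,(m-m_*)&\to-\tfrac12\bbE\big[|\bz|^2(\by-m_*)\big],\\
\alpha\,(\Vest-V)&\to\tfrac12\bbE\big[(d+2-|\bz|^2)(\by-m_*)(\by-m_*)^T\big]\ne0.
\end{align*}

\item\label{i4} Let $\kappa=0$ and $\bbE|\by|^6<\infty$. If $\chi<0$, no trajectory escapes. If $\chi>0$, the initial conditions of the escaping trajectories form a nonempty open set, and $\alpha\sim(4\chi t)^{1/4}$ on each such trajectory.
\end{enumerate}
\end{theorem}

For $d=1$, the conserved quantity was found in~\cite{GS18}.

\subsubsection{Light-tailed data}

We call $A\in\cP$ {\em admissible} if $T^TAT=A$ for every invertible matrix $T$ such that $T\by$ is distributed as $\by$. The subscript $A$ indicates moments of the probability measure proportional to $\exp(-y^TAy/2)\,q(dy)$. We set $M_A:=\bbE_A[\by\by^T]$.

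\begin{condition}\label{condLight}
After a translation of $\by$, the following hold.
\begin{enumerate}
\item[(a)] The distribution $q$ is a mixture of uniform distributions on convex bodies symmetric about the origin.
\item[(b)] $\Cov_A(\by\by^T,\by^TA\by)\preceq2M_AAM_A$ for all admissible $A$.
\end{enumerate}
\end{condition}

Part (b) is a sign condition on contracted fourth cumulants, in the spirit of the Lebowitz inequality~\cite{Lebowitz}. For $d=1$, the condition says that $q$ is symmetric and unimodal and has kurtosis at most $3$ after multiplication by any centered Gaussian weight.

\begin{theorem}\label{thLight}
Under Conditions~\ref{condData} and~\ref{condLight}, system~\eqref{eqODE} has no equilibria. Hence every trajectory escapes and satisfies~\eqref{eqLimits}.

Both conditions hold if $\by$ is an invertible affine image of $(\by_1,\dots,\by_n)$, where the vectors $\by_i\in\bbR^{d_i}$ are independent and have densities $f_i(|y_i|^2)$ with nonincreasing log-concave $f_i$.
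\end{theorem}

This covers all nondegenerate normal distributions and the uniform distributions on ellipsoids and parallelepipeds. For the densities proportional to $\exp(-|y|^p)$ or $\exp(-\sum_i|y_i|^p)$, we get a sharp transition: {\em all trajectories escape if $p\ge2$, and none does if $0<p<2$}. Indeed, for $p<2$ the function $\exp(-|y|^p)$ is a nontrivial scale mixture of Gaussians, so that $\kappa>0$ by Jensen's inequality, and $\kappa$ is additive over independent blocks.

\begin{remark}\label{rBistable}
Part (b) cannot be replaced by the inequality $\kappa<0$. Let $q$ be the mixture of the uniform distributions on $[-b,b]$ and $[-1,1]$ with weights $1/4$ and $3/4$. As $b\to0$, we have $V\to1/4$ and $\kappa\to-3/5$. So for small $b$ an open set of trajectories escapes, and $L\to\frac12(1+\ln(2\pi V))$ along them. On the other hand, $L(0,1/10,b^2)=\frac1{10}\ln b+O(1)\to-\infty$. Since $L$ decreases in time, another open set of trajectories converges to equilibria.
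\end{remark}

\subsubsection{Normal data. The correction formula}

\begin{definition}\label{defS}
For $\alpha>0$, let $s(\alpha)$ be the unique positive root of the equation
\begin{equation}\label{eqS}
\bbE\frac{|\bz|^2}{2s+|\bz|^2}=\frac h{\alpha+h},\qquad\bz\sim\mathcal N(0,I_d).
\end{equation}
The {\em corrected covariance} is $\tVest:=S/s(\alpha)$.
\end{definition}

This is the usual consistency factor of an M-estimator of scatter, cf.~\cite{ABP}. For $d=1$, we have $s(\alpha)=\alpha-A(\alpha)$ in the notation of~\cite{GS18}, and $\tVest$ is the correction introduced there.

\begin{theorem}\label{thGauss}
Let $q=\mathcal N(m_*,V)$ with $V\in\cP$. For every initial condition in $\Omega$, the limits~\eqref{eqLimits} hold, $m\to m_*$ exponentially fast, and
\begin{gather*}
\alpha\sim\left(\frac{d(d+2)\,t}{2}\right)^{1/4},\qquad
D_{\rm KL}(q\|p_{\rm pred})\sim\left(\frac{d(d+2)}{128\,t}\right)^{1/2},\\
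t^{1/2}(\Vest-V)\to\left(\frac{d+2}{2d}\right)^{1/2}V,\qquad
t^{3/2}(\tVest-V)\to-\frac{\beta_*^2}{(2d(d+2))^{1/2}}\,\frac{V^3}{\|V\|^4}.
\end{gather*}
Moreover, $\dot\alpha>0$, $\dot B\in\cP$, and $\dot\nu<0$ for all large $t$.
\end{theorem}

For $d=1$ and $m=m_*$, the last assertion means that the trajectory ends up in the absorbing strip of~\cite[Theorem~3.2]{GS18}. The bound $\Vest-V=O(\alpha^{-2})$ was announced without proof in~\cite[Remark~3.3]{GS18}. Theorem~\ref{thGauss} shows that this order is exact, whereas the error of $\tVest$ is of order $\alpha^{-6}$.

\subsection{Dynamics near the normal boundary. Proof of Theorem~\ref{thMain}}

We use the variables
$$
\ep:=\frac1{\alpha+h},\qquad\Sigma:=\ep S,\qquad x:=(m,\Sigma),\qquad\bR:=\frac12(\by-m)^T\Sigma^{-1}(\by-m).
$$
In these variables, $L$ equals
\begin{equation}\label{eqF}
F(x,\ep):=\gamma(\ep)+\frac12\ln\det(2\pi\Sigma)+\bbE\,\varphi(\bR,\ep),\qquad\varphi(R,\ep):=\int_0^R\frac{dr}{1+\ep r},
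\end{equation}
where $\gamma(\ep):=\ln\Gamma(\ep^{-1}-h)-\ln\Gamma(\ep^{-1})-h\ln\ep$. Setting $\gamma(0):=0$, we extend $F$ to
$$
\cX:=\bbR^d\times\cP\times[0,1/h).
$$
Then $F(x,0)$ is the expected negative log-likelihood of $\mathcal N(m,\Sigma)$. It is finite if and only if $\bbE|\by|^2<\infty$. We write $F_\ep:=\partial F/\partial\ep$ and
$$
g:=\nabla_\Sigma F,\qquad\tau:=\langle g,\Sigma\rangle,\qquad k:=\frac{\ep(\nu+1)}{\nu}=\frac{\|\Sigma\|}{\|B\|}.
$$
By the chain rule and the relation $\Sigma=kB$, system~\eqref{eqODE} gives
\begin{gather}
\dot m=-\nabla_mF,\qquad\dot\alpha=\ep^2F_\ep+\ep\tau,\qquad\dot B=-kg,\qquad\dot\nu=\frac{\tau}{\nu(\nu+1)},\label{eqODE2}\\
\dot\Sigma=-k^2g-\left(\frac{\tau}{\nu^2(\nu+1)^2}+\ep\dot\alpha\right)\Sigma.\label{eqSigma}
\end{gather}

The first lemma describes the potential $F$.

\begin{lemma}\label{lF}
Let Condition~\ref{condData} hold.
\begin{enumerate}
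\item\label{lF1} The function $L$ is real analytic, and the sublevel sets of $F$ in $\cX$ are compact.

\item\label{lF2} Let $\bbE|\by|^2<\infty$. Then $F$, $\nabla_xF$, and $\nabla_x^2F$ are continuous on $\cX$, and $x_0:=(m_*,V)$ is the only critical point of $F(\cdot,0)$. There are a closed ball $\mathcal B$ centered at $x_0$ and $\ep_1>0$ such that, on $\cU:=\mathcal B\times[0,\ep_1]$,
$$
cI\preceq\nabla_x^2F\preceq CI,\qquad|F_\ep|+|\nabla_xF_\ep|\le C/\ep,
$$
and $F(\cdot,\ep)$ has a critical point $x_\ep$ inside $\mathcal B$, continuous in $\ep$. The function $\ell(\ep):=F(x_\ep,\ep)$ satisfies
$$
\ell'(\ep)=F_\ep(x_\ep,\ep)\to-\kappa/8\in[-\infty,\infty)\quad\text{as }\ep\to0.
$$

\item\label{lF3} If $\bbE|\by|^4<\infty$, then
\begin{equation}\label{eqXprime}
\frac{dx_\ep}{d\ep}\Big|_{\ep=0}=-\frac12\Big(\bbE\big[|\bz|^2(\by-m_*)\big],\ \bbE\big[|\bz|^2(\by-m_*)(\by-m_*)^T\big]\Big).
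\end{equation}
If $\bbE|\by|^6<\infty$, then $\ell\in C^2[0,\ep_1]$ and $\ell''(0)=\chi$. If all moments are finite, then $F$ and $x_\ep$ are infinitely differentiable up to $\ep=0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{appF}.\end{proof}

The second lemma says that a trajectory approaching the boundary follows the curve $x_\ep$, so that $\alpha$ obeys an almost closed equation.

\begin{lemma}\label{lTrack}
Let $\bbE|\by|^2<\infty$, and let $\ell'(\ep)=O(\ep^j)$ for some $j\ge-1$. If $(x,\ep)\to(x_0,0)$ along a trajectory on which $B$ is bounded, then
$$
|x-x_\ep|=O(\ep^{j+3}),\qquad\dot\alpha=\ep^2\ell'(\ep)+O(\ep^{j+4}).
$$
\end{lemma}
\begin{proof}See Appendix~\ref{appTrack}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
{\em Item~\ref{i1}.} By~\eqref{eqODE2}, $\langle B,\dot B\rangle=-\tau=-\nu(\nu+1)\dot\nu$, so $\beta_*$ is constant. Since $F$ decreases in time, $(x,\ep)$ stays in a compact subset of $\cX$. In particular, $L$ is bounded below, and
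\begin{equation}\label{eqEnergy}
\int\big(|\nabla_mF|^2+\dot\alpha^2+k^2\|g\|^2+\dot\nu^2\big)\,dt<\infty,
\end{equation}
where the integral is taken over the maximal forward interval of existence. For any $a>0$, the points of the trajectory with $\alpha\le a$ lie in a compact subset of $\Omega$. Indeed, $S$ then lies in a compact subset of $\cP$, and the identity
$$
\|S\|^2\frac{\nu^2}{(\nu+1)^2}+\nu^2+\frac{2\nu^3}3=\beta_*^2
$$
keeps $\nu$ away from $0$ and $\infty$. By~\eqref{eqEnergy}, $\alpha$ is bounded on bounded time intervals. Hence the solution is global.

If the trajectory does not escape, it has an accumulation point $P\in\Omega$. Since $L$ is analytic, the \L ojasiewicz inequality~\cite{Loj} gives $|L-L(P)|^\vartheta\le C|\nabla L|$ in a neighborhood of $P$, with some $\vartheta\in(0,1)$. As usual, it follows that an arc of the trajectory that starts at time $t$ and lies in this neighborhood has length at most $C(L|_t-L(P))^{1-\vartheta}$. Thus, once close enough to $P$, the trajectory remains in the neighborhood and has finite length. It converges to $P$, which is therefore an equilibrium.

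{\em Item~\ref{i2}.} Now $\ep\to0$. A limit point of $(x,\ep)$ belongs to a sublevel set of $F$, and so $\bbE|\by|^2<\infty$. Since $k\ge\|\Sigma\|/\beta_*\ge c$, relation~\eqref{eqEnergy} yields times $t_n\to\infty$ at which $\nabla_xF\to0$. By Lemma~\ref{lF}, $x(t_n)\to x_0$. By monotonicity, $F\to F(x_0,0)$ along the whole trajectory. As $x_0$ is the unique minimizer of $F(\cdot,0)$, we obtain $x(t)\to x_0$. Further, $(\nu+1)/\nu=k/\ep\to\infty$. Hence $\nu\to0$, $\|B\|\to\beta_*$, and $k\to\|V\|/\beta_*$. Together with the identity
\begin{equation}\label{eqVest}
\Vest=\frac{\Sigma}{1-(h+1)\ep},
\end{equation}
this gives~\eqref{eqLimits}.

By Lemma~\ref{lF}, the hypothesis of Lemma~\ref{lTrack} always holds with $j=-1$. Therefore,
\begin{equation}\label{eqAlpha}
(\alpha+h)^2\dot\alpha=\ell'(\ep)+O(\ep)\to-\kappa/8.
\end{equation}
If $\kappa\in(0,\infty]$, then $\alpha$ eventually decreases, which is a contradiction.

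{\em Items~\ref{i3} and~\ref{i4}.} Consider an escaping trajectory. If $\kappa<0$, integration of~\eqref{eqAlpha} gives the asymptotics of $\alpha$. Lemma~\ref{lTrack} with $j=0$ gives $x=x_\ep+O(\ep^3)$, and the two limits in item~\ref{i3} follow from~\eqref{eqXprime} and~\eqref{eqVest}. The second limit is nonzero because its Frobenius product with $V^{-1}$ equals $-\kappa/2$.

If $\kappa=0$ and $\bbE|\by|^6<\infty$, then $\ell'(\ep)=\chi\ep+o(\ep)$, and Lemma~\ref{lTrack} with $j=1$ gives
\begin{equation}\label{eqAlpha4}
(\alpha+h)^3\dot\alpha\to\chi.
\end{equation}
This excludes escape for $\chi<0$ and gives the rate for $\chi>0$.

It remains to describe the set of escaping trajectories when $\kappa<0$, or $\kappa=0$ and $\chi>0$. After decreasing $\ep_1$, we have $\ell'>0$ on $(0,\ep_1]$. Then $\cU$ contains no equilibria, and $(x_0,0)$ is the unique minimizer of $F$ on $\cU$. Let $F_1>F(x_0,0)$ be the minimum of $F$ on the boundary of $\cU$ relative to $\cX$. The points of $\Omega$ with $(x,\ep)\in\cU$ and $F<F_1$ form a nonempty open forward invariant set. By item~\ref{i1}, all trajectories in this set escape. By item~\ref{i2}, every escaping trajectory enters it. Continuous dependence on the initial condition completes the proof.
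\end{proof}

\subsection{Absence of equilibria. Proof of Theorem~\ref{thLight}}

The equation $\nabla_SL=0$ reads
\begin{equation}\label{eqScatter}
(\alpha+h)\,\bbE\frac{(\by-m)(\by-m)^T}{1+\bQ}=S.
\end{equation}
We multiply it by $S^{-1}$, take the trace, and add the equation $\partial_\alpha L=0$. With $\Psi:=\Gamma'/\Gamma$, this shows that every equilibrium satisfies
\begin{equation}\label{eqMoments}
\bbE\frac1{1+\bQ}=\frac\alpha{\alpha+h},\qquad\bbE\ln(1+\bQ)=\Psi(\alpha+h)-\Psi(\alpha).
\end{equation}
The right-hand sides are the means of $1/(1+r)$ and $\ln(1+r)$ under the probability density
$$
b_\alpha(r)\propto r^{h-1}(1+r)^{-\alpha-h},\qquad r>0.
$$

We first locate the possible equilibria and then compare $\bQ$ with a gamma variable.

\begin{lemma}\label{lSym}
Under Conditions~\ref{condData} and~\ref{condLight}(a), every critical point of $L$ has $m=0$ and admissible $S^{-1}$.
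\end{lemma}

\begin{lemma}\label{lCompare}
Under Conditions~\ref{condData} and~\ref{condLight}, let $m=0$, let $S^{-1}$ be admissible, and let~\eqref{eqScatter} hold. Then there is a gamma variable $\bG$ with shape parameter $h$ such that
$$
\bbE\frac1{1+\bQ}\le\bbE\frac1{1+\bG},\qquad\bbE\ln(1+\bQ)\le\bbE\ln(1+\bG).
$$
\end{lemma}

\begin{lemma}\label{lExamples}
The distributions listed in Theorem~\ref{thLight} satisfy Conditions~\ref{condData} and~\ref{condLight}.
\end{lemma}

These three lemmas are proved in Appendix~\ref{appLight}. The remaining step is a classical sign-change argument, cf.~\cite{KN}.

\begin{proof}[Proof of Theorem~\ref{thLight}]
Suppose there is an equilibrium. Take $\bG$ given by Lemmas~\ref{lSym} and~\ref{lCompare}, with density $f(r)\propto r^{h-1}e^{-\lambda r}$. The ratio $f/b_\alpha\propto e^{-\lambda r}(1+r)^{\alpha+h}$ is strictly log-concave and vanishes at infinity. Both densities have mass $1$. Hence there are $0\le r_1<r_2<\infty$ such that $f>b_\alpha$ on $(r_1,r_2)$ and $f<b_\alpha$ outside $[r_1,r_2]$.

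As a function of $1/(1+r)$, the quantity $\ln(1+r)$ is strictly convex and decreasing. Subtracting its chord through the points $r_1,r_2$, we obtain a function
\begin{equation}\label{eqTest}
\psi(r)=\ln(1+r)+\frac{a_1}{1+r}-a_0,\qquad a_1>0,
\end{equation}
which is negative on $(r_1,r_2)$ and positive outside $[r_1,r_2]$. Since $a_1>0$, Lemma~\ref{lCompare} gives
$$
\bbE\psi(\bQ)\le\int\psi f\,dr<\int\psi\,b_\alpha\,dr.
$$
This contradicts~\eqref{eqMoments}. The other assertions follow from Theorem~\ref{thMain} and Lemma~\ref{lExamples}.
\end{proof}

\subsection{Exact asymptotics. Proof of Theorem~\ref{thGauss}}

Let $q=\mathcal N(m_*,V)$. By Theorem~\ref{thLight}, every trajectory escapes. By~\eqref{eqAlpha4} and Lemma~\ref{lTrack},
\begin{equation}\label{eqGaussBasic}
\alpha^4\sim\frac{d(d+2)\,t}{2},\qquad\ep\dot\alpha\sim\frac1{4t},\qquad|x-x_\ep|=O(t^{-1}).
\end{equation}
For large $s$, the left-hand side of~\eqref{eqS} equals $h/s-h(h+1)/s^2+h(h+1)(h+2)/s^3+O(s^{-4})$. Inverting this expansion, we find
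\begin{equation}\label{eqSAsymp}
s(\alpha)=\alpha-1+\frac{h+1}\alpha+O(\alpha^{-2}).
\end{equation}
By symmetry and~\eqref{eqS}, $\nabla_mL$ and $\nabla_SL$ vanish at $m=m_*$, $S=s(\alpha)V$. Therefore, for small $\ep$,
\begin{equation}\label{eqOmega}
x_\ep=(m_*,\omega(\ep)V),\qquad\omega(\ep):=\ep s(\alpha)\to1,
\end{equation}
and $\omega$ is smooth up to $\ep=0$ by Lemma~\ref{lF}. The next lemma measures the lag of a trajectory behind this curve.

\begin{lemma}\label{lGauss}
On every trajectory, $m-m_*=O(e^{-ct})$ and
$$
t^{3/2}g\to-\theta_0V,\qquad\theta_0:=\frac{\beta_*^2}{(8d(d+2))^{1/2}\|V\|^4}.
$$
\end{lemma}
\begin{proof}See Appendix~\ref{appGauss}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thGauss}]
The Hessian $\nabla_\Sigma^2F(x_0,0)$ is the map $Y\mapsto\frac12V^{-1}YV^{-1}$, the gradient $g$ vanishes at $x_\ep$, and $\tVest=\Sigma/\omega$. Hence Lemma~\ref{lGauss} gives $t^{3/2}(\tVest-V)\to-2\theta_0V^3$. By~\eqref{eqSAsymp},
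$$
\Vest=\frac{s(\alpha)}{\alpha-1}\tVest=V+\frac{d+2}{2\alpha^2}V+O(\alpha^{-3}).
$$
Further, $D_{\rm KL}(q\|p_{\rm pred})=F(x,\ep)-\ell(0)=\ell(\ep)-\ell(0)+O(t^{-2})\sim\chi\ep^2/2$. Substitution of~\eqref{eqGaussBasic} gives the stated constants. The signs of $\dot\alpha,\dot B,\dot\nu$ follow from~\eqref{eqGaussBasic}, \eqref{eqODE2}, and Lemma~\ref{lGauss}.
\end{proof}

\section{Role of the data distribution}\label{secOutliers}

\subsection{Outliers and heavy tails}

\begin{corollary}\label{corHeavy}
Let Condition~\ref{condData} hold.
\begin{enumerate}
\item If $\bbE|\by|^4=\infty$ or $\kappa>0$, then every trajectory converges to an equilibrium.
\item If $q$ is the Student's t-distribution $p_{\rm pred}$ with parameters $m_0,\alpha_0,S_0$, where $\alpha_0>0$ is arbitrary, then $(m,\alpha,S)\to(m_0,\alpha_0,S_0)$ on every trajectory.
\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 follows from Theorem~\ref{thMain}. It applies to Student's t-distributions, which are nontrivial scale mixtures of Gaussians. For them, Lemma~\ref{lSym} shows that an equilibrium has $m=m_0$ and $S=\lambda S_0$ with $\lambda>0$. Then $\bQ$ has density $f(r)\propto r^{h-1}(1+\lambda r)^{-\alpha_0-h}$. The derivative of $\ln(f/b_\alpha)$ is an affine function divided by $(1+r)(1+\lambda r)$, and it vanishes identically only if $\lambda=1$ and $\alpha=\alpha_0$. In any other case, $f-b_\alpha$ changes sign either at one point $r_1$ or at two points $r_1,r_2$. Its integral against $1/(1+r)-1/(1+r_1)$ or against~\eqref{eqTest}, respectively, is then nonzero. This contradicts~\eqref{eqMoments}.
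\end{proof}

\begin{remark}
Consider scalar data with distribution $(1-\eta)\mathcal N(m_g,V_g)+\eta q_o$, where the distribution $q_o$ of outliers satisfies Condition~\ref{condData} and has a finite fourth moment. The fourth cumulant of the mixture is $\eta C_{go}+O(\eta^2)$, where
$$
C_{go}:=\int\big((y-m_g)^4-6V_g(y-m_g)^2+3V_g^2\big)\,q_o(dy).
$$
For $C_{go}>0$ and small $\eta$, an equilibrium is constructed in~\cite[Theorem~3.1]{GS19}. Corollary~\ref{corHeavy} adds that all trajectories converge to equilibria, and that this holds for every $\eta$ with positive fourth cumulant.
\end{remark}

\subsection{Finite training sets}

The maximum likelihood estimate of $1/\alpha$ from a large normal sample is known to vanish with probability close to $1/2$, see~\cite{Hjort,FSC}. The flow has the same property, wherever it starts.

\begin{corollary}
Fix an initial condition in $\Omega$. Let $q_N$ be the empirical distribution of the first $N$ terms of an i.i.d.\ sequence with a nondegenerate normal distribution, and let $\kappa_N$ be its excess kurtosis. Almost surely, for all large $N$, the trajectory of~\eqref{eqODE} with $q=q_N$ escapes if $\kappa_N\le0$ and converges to an equilibrium if $\kappa_N>0$. The probability of escape tends to $1/2$.
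\end{corollary}

\begin{proof}
Let $F$ and $F_N$ correspond to the normal distribution and to $q_N$. By~\eqref{eqPhiBound} below and the uniform law of large numbers, almost surely $F_N\to F$ in $C^2$ on compact subsets of $\cX$. Let $\mathcal K$ be the compact set on which $F$ exceeds its initial value by at most $1$. Since $F_N$ decreases in time, the trajectory cannot reach the relative boundary of $\mathcal K$ if $N$ is large. In the proof of Theorem~\ref{thMain}, the second part of Condition~\ref{condData} served only to provide such a compact set and a nondegenerate covariance. So items~\ref{i1} and~\ref{i2} of that theorem apply to our trajectory. This settles the case $\kappa_N>0$.

The full Hessian of $F$ at $(x_0,0)$ is positive definite, because its $x$-block is positive definite and the Schur complement is $\chi>0$. By Theorem~\ref{thLight} and Lemma~\ref{lF}, $\nabla F\ne0$ elsewhere in $\cX$. Thus there is a convex neighborhood $\cU'$ of $(x_0,0)$ in $\cX$ such that, for large $N$, the function $F_N$ is strictly convex on $\cU'$ and has no critical points in $\mathcal K\setminus\cU'$. The sample mean and covariance give a point of $\cU'$ with $\ep=0$, $\nabla_xF_N=0$, and $\partial_\ep F_N=-\kappa_N/8$. If $\kappa_N\le0$, this point is the unique minimizer of $F_N$ on $\cU'$. Then $\mathcal K$ contains no equilibria, and the trajectory escapes. Finally, $N^{1/2}\kappa_N$ converges in distribution to $\mathcal N(0,8d(d+2))$ by~\cite{Mardia}.
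\end{proof}

\section{GCP neural networks}\label{secNN}

In a network, the effective learning rates vary in time and couple different outputs and inputs. The convergence of the predictive distribution survives this. Let $d=1$, and consider $n$ inputs with target distributions $q_1,\dots,q_n$. Let $\zeta\in\bbR^{4n}$ be the vector of raw outputs. We assume that $m_i$ is a coordinate of $\zeta$ and that $\alpha_i,B_i,\nu_i$ are obtained from the other coordinates by the softplus map $u\mapsto\ln(1+e^u)$. The gradient flow of $\cL:=\sum_iL_i$ in the weights induces the equation
\begin{equation}\label{eqNN}
\dot\zeta=-\Theta(t)\nabla_\zeta\cL,
\end{equation}
where $\Theta(t)$ is the Gram matrix of the gradients of the outputs with respect to the weights.

\begin{corollary}
Let each $q_i$ satisfy Conditions~\ref{condData} and~\ref{condLight}. Let $\zeta(t)$ solve~\eqref{eqNN} for $t\ge0$, with $cI\preceq\Theta(t)\preceq CI$. Then, at each input, $\alpha\to\infty$, while $m$ and $\Vest$ converge to the mean and variance of $q_i$.
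\end{corollary}

The bound on $\Theta$ is an assumption. It holds, for example, if only the last layer is trained and the feature vectors of the $n$ inputs are linearly independent.

\begin{proof}
By Theorem~\ref{thLight} and Lemma~\ref{lF}, each $F_i$ is continuous on $\cX$, has compact sublevel sets, and attains its minimum only at its own point $(x_0,0)$. Since $\cL$ decreases, the variables $(x,\ep)$ of each input stay in a compact set, and $\int_0^\infty|\nabla_\zeta\cL|^2dt<\infty$. In particular, $|\zeta|\le C(1+t^{1/2})$.

The derivatives of $\cL$ with respect to the raw outputs for $\alpha_i$ and $B_i$ are $(1-e^{-\alpha_i})\partial_\alpha L_i$ and $\tau_i(1-e^{-B_i})/B_i$. Since $\alpha_i\ge c$ and $(1-e^{-B})/B\ge1/(1+B)$, we have
$$
\Delta:=\sum_i\big(|\partial_mL_i|+|\partial_\alpha L_i|+|\tau_i|\big)\le C(1+t^{1/2})|\nabla_\zeta\cL|.
$$
Hence $\int_0^\infty\Delta^2(1+t)^{-1}dt<\infty$, and $\Delta\to0$ along a sequence of times tending to infinity. At each input, a limit point along this sequence satisfies $\nabla_xF_i=0$. It has $\ep=0$, since otherwise it would be an equilibrium. Thus it is the minimizer of $F_i$. By monotonicity, $\cL\to\sum_i\min F_i$, and compactness yields the assertion.
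\end{proof}

\section{Conclusion}\label{secConclusion}

We have described the limits of the full GCP flow in any dimension. Unbounded growth of $\alpha$ always comes with the correct mean and covariance, but it does not indicate that the data are normal. For data with negative excess kurtosis the growth is even faster, $t^{1/3}$ against $t^{1/4}$. The following questions remain open.
\begin{enumerate}
\item Let $\kappa=0$, and let either $\chi=0$ or $\bbE|\by|^6=\infty$. Items~\ref{i1} and~\ref{i2} of Theorem~\ref{thMain} still apply, but we have no general criterion or rate for escape.
\item Condition~\ref{condLight} is only shown to be sufficient. Does $\kappa\le0$ exclude equilibria for all symmetric log-concave distributions on the line?
\item Our results, like those of~\cite{GS18}, concern the averaged flow. Equation~\eqref{eqSigma} becomes stiff as $\nu\to0$, so the stochastic update with finite steps needs a separate analysis.
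\end{enumerate}

\appendix

\section{Properties of the function $F$: proof of Lemma~\ref{lF}}\label{appF}

Stirling's series may be differentiated termwise. It shows that $\gamma$ is smooth on $[0,1/h)$ and
\begin{equation}\label{eqGamma}
\gamma'(0)=\frac{d(d+2)}8,\qquad\gamma''(0)=\frac{d(d+1)(d+2)}{24}.
\end{equation}
Moreover, $\gamma(\ep)\to\infty$ as $\ep\to1/h$.

{\bf 1.} A sufficiently small complex perturbation of $(m,S^{-1})$ changes $\bQ$ by at most $(1+\bQ)/2$, uniformly in $\by$. So $\ln(1+\bQ)$ extends holomorphically with an integrable majorant, and $L$ is analytic.

The sublevel sets of $F$ are closed by Fatou's lemma. Let $\lambda$ be the smallest eigenvalue of $\Sigma$, let $e$ be a corresponding unit eigenvector, and set $Z:=\bbE\ln(1+\bR/(h+1))\ge0$. Since $\bR\ge(e^T(\by-m))^2/(2\lambda)$, Condition~\ref{condData} gives $Z+\ln\lambda\ge-C$. Put $b:=h+\min(\alpha,1)$, where $\alpha=\infty$ if $\ep=0$. As $\varphi$ decreases in $\ep$, we have
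$$
\varphi(R,\ep)\ge b\ln(1+R/b)\ge b\ln(1+R/(h+1)).
$$
Consequently,
$$
F\ge\gamma(\ep)+\tfrac12\ln\det(2\pi\Sigma/\lambda)+h(Z+\ln\lambda)+\min(\alpha,1)Z.
$$
All four terms are bounded below, and hence all are bounded on a sublevel set. The first keeps $\alpha$ away from $0$. The fourth then bounds $Z$, the third bounds $|\ln\lambda|$, and the second bounds the largest eigenvalue of $\Sigma$. Finally, the bounds on $Z$ and $\Sigma$ bound $m$. This proves item~\ref{lF1}.

{\bf 2.} For $n\ge1$, $\partial_R^n\varphi$ is a constant multiple of $v^{n-1}w$, where $w:=1/(1+\ep R)\le1$ and $v:=\ep w\le C/(1+R)$. Since $\partial_\ep v=w^2$ and $\partial_\ep w=-Rw^2$, we obtain $|\partial_\ep^i\partial_R^n\varphi|\le C(1+R)^{1+i-n}$. Integration in $R$ extends this bound to $n=0$. For $x$ in a compact set, all $x$-derivatives of $\bR$ are $O(1+\bR)$. Hence
\begin{equation}\label{eqPhiBound}
|\partial_\ep^i\nabla_x^n\varphi(\bR,\ep)|\le C_{i,n}(1+|\by|^2)^{1+i}.
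\end{equation}
Thus $\partial_\ep^i\nabla_x^nF$ is continuous on $\cX$ for all $n$ whenever $\bbE|\by|^{2i+2}<\infty$. The bound $C/\ep$ in item~\ref{lF2} follows from $|\partial_\ep\partial_R\varphi|=Rw^2\le1/\ep$.

The only critical point of $F(\cdot,0)$ is $x_0$. The Hessian there is block diagonal, with blocks $V^{-1}$ and $Y\mapsto\frac12V^{-1}YV^{-1}$. By continuity, we obtain $\cU$ and the interior minimizers $x_\ep$. For $\ep>0$, the implicit function theorem gives
\begin{equation}\label{eqImplicit}
\frac{dx_\ep}{d\ep}=-(\nabla_x^2F)^{-1}\nabla_xF_\ep,\qquad
\ell'(\ep)=F_\ep=\gamma'(\ep)-\bbE\int_0^{\bR}\frac{r\,dr}{(1+\ep r)^2},
\end{equation}
where everything is evaluated at $x_\ep$. As $\ep\to0$, the last expectation tends to $\bbE|\bz|^4/8$. This follows from dominated convergence if the limit is finite, and from Fatou's lemma otherwise. With~\eqref{eqGamma}, this proves item~\ref{lF2}.

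{\bf 3.} The regularity in item~\ref{lF3} follows from~\eqref{eqPhiBound} and~\eqref{eqImplicit}. We have $F_\ep(x,0)=\gamma'(0)-\bbE\bR^2/2$. Hence, at $(x_0,0)$,
$$
\nabla_mF_\ep=\tfrac12V^{-1/2}\bbE[|\bz|^2\bz],\qquad
\nabla_\Sigma F_\ep=\tfrac14V^{-1/2}\bbE[|\bz|^2\bz\bz^T]V^{-1/2},
$$
which gives~\eqref{eqXprime}. Finally, $\partial_\ep^2\varphi(R,0)=2R^3/3$, so that
$$
\ell''(0)=\gamma''(0)+\frac{\bbE|\bz|^6}{12}+\Big\langle\nabla_xF_\ep,\frac{dx_\ep}{d\ep}\Big\rangle\Big|_{\ep=0}=\chi.
$$

\section{Proof of Lemma~\ref{lTrack}}\label{appTrack}

Set $\delta:=|x-x_\ep|$ and $\cE:=F(x,\ep)-\ell(\ep)$. For large $t$, Lemma~\ref{lF} shows that $\cE$ and $|\nabla_xF|^2$ are both comparable to $\delta^2$, and that $|\tau|\le C\delta$ and $|F_\ep-\ell'|\le C\delta/\ep$. Hence~\eqref{eqODE2} gives
\begin{equation}\label{eqAlphaDelta}
\dot\alpha=\ep^2\ell'(\ep)+O(\ep\delta).
\end{equation}
By~\eqref{eqSigma} and the relation $\dot\ep=-\ep^2\dot\alpha$,
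$$
\dot\cE=-|\nabla_mF|^2-k^2\|g\|^2-\frac{\tau^2}{\nu^2(\nu+1)^2}-\ep\dot\alpha\tau-\ep^2\dot\alpha(F_\ep-\ell').
$$
Since $B$ is bounded, $k\ge c$. Therefore, for large $t$,
$$
\dot\cE\le-c\delta^2+C\ep\delta|\dot\alpha|\le-c\delta^2+C\ep^{j+3}\delta+C\ep^2\delta^2\le-c_1\cE+C\ep^{2j+6}
$$
with $c_1>0$. As $\dot\ep/\ep=-\ep\dot\alpha\to0$, the function $u:=\cE\ep^{-2j-6}$ eventually satisfies $\dot u\le-c_1u/2+C$ and is bounded. Thus $\delta=O(\ep^{j+3})$, and~\eqref{eqAlphaDelta} completes the proof.

\section{Proofs of Lemmas~\ref{lSym}--\ref{lExamples}}\label{appLight}

We use Pr\'ekopa's theorem~\cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function.

\begin{proof}[Proof of Lemma~\ref{lSym}]
{\bf 1.} Let $m\ne0$. We show that $\frac d{dt}L(tm,\alpha,S)>0$ at $t=1$, which is a strict form of Anderson's inequality~\cite{Anderson}. The $m$-gradient of $\ln(1+\bQ)$ is bounded in $\by$, so we may differentiate under the mixture. It thus suffices to treat $\by$ uniform on a symmetric convex body $K$. Put $J(u):=u^TS^{-1}u/2$ and $f_r(t):=\Pr(J(\by-tm)\le r)$. Then
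$$
\bbE\ln(1+J(\by-tm))=\int_0^\infty\frac{1-f_r(t)}{1+r}\,dr.
$$
Each $f_r$ is even and log-concave, and hence nonincreasing for $t\ge0$. If $f_r(1)>0$, then $f_r(t)\le f_r(1)(f_r(1)/f_r(0))^{t-1}$ for $t>1$. By Fatou's lemma, the derivative of the integral at $t=1$ is at least
$$
\int_{\{f_r(1)>0\}}f_r(1)\ln\frac{f_r(0)}{f_r(1)}\,\frac{dr}{1+r}.
$$
By the parallelogram law, $\bar r:=\max_{y\in K}J(y-m)>\max_{y\in K}J(y)$. For all $r$ slightly below $\bar r$, we have $0<f_r(1)<1=f_r(0)$. So the derivative is positive.

{\bf 2.} For fixed $\alpha$, the function $L(0,\alpha,\cdot)$ has at most one critical point. This is known~\cite{KT}, and we recall the proof by geodesic convexity~\cite{Wiesel}. Two distinct matrices in $\cP$ lie on a curve $S_t^{-1}=N^Te^{tD}N$, where $N$ is invertible and $D\ne0$ is diagonal. Along this curve, $L$ is an affine function plus the strictly convex function
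$$
(\alpha+h)\,\bbE\ln\Big(1+\frac12\sum_ie^{tD_{ii}}(N\by)_i^2\Big).
$$
Now, if $T\by$ is distributed as $\by$ and $S$ solves~\eqref{eqScatter} with $m=0$, then so does $TST^T$. Hence $TST^T=S$, and $S^{-1}$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lCompare}]
The hypotheses are invariant under invertible linear changes of $\by$. So we assume that $S=I$ and $\bQ=|\by|^2/2$. For $s>0$, set
$$
w(s):=\bbE e^{-s(1+\bQ)},\qquad M(s):=M_{sI},\qquad D(s):=M(s)^{-1}-sI.
$$

{\bf 1.} By Condition~\ref{condLight}(b), $M'=-\frac12\Cov_{sI}(\by\by^T,|\by|^2)\succeq-M^2$. Hence $D'\preceq0$. Next, for a symmetric convex body $K$ and a unit vector $e$, the function $t\mapsto\int_K\exp(-s|y-te|^2/2)\,dy$ is even and log-concave. Its second derivative at $0$ is therefore nonpositive. Averaging over $K$ gives $M(s)\preceq I/s$, that is, $D(s)\succeq0$.

{\bf 2.} Equation~\eqref{eqScatter} says that $\int_0^\infty wM\,dr=\ep I$. Choose $\lambda>0$ such that $\int_0^\infty w(r)(\lambda+r)^{-1}dr=\ep$. This is possible because the integral decreases from $\infty$ to $0$ as $\lambda$ grows. For a unit vector $e$, the function
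$$
u_e(r):=w(r)\left(e^TM(r)e-\frac1{\lambda+r}\right)
$$
then has zero integral over $(0,\infty)$.

Fix $s>0$, and let $e$ be a unit eigenvector of $D(s)$ with eigenvalue $\lambda_e\ge0$. Suppose that $\lambda_e\ge\lambda$. For $r<s$, we have $M(r)\preceq(D(s)+rI)^{-1}$, so $u_e\le0$ on $(0,s)$. Suppose instead that $\lambda_e<\lambda$. For $r>s$, we have $M(r)\succeq(D(s)+rI)^{-1}$, so $u_e\ge0$ on $(s,\infty)$. In both cases, $\int_s^\infty u_e\,dr\ge0$.

We sum over an orthonormal eigenbasis and use the identity $-w'=w(1+\frac12\tr M)$. With $\rho(r):=1+h/(\lambda+r)$, we obtain
$$
U(s):=\int_s^\infty w\rho\,dr\le w(s),\qquad U(0)=w(0)=1.
$$

{\bf 3.} Let $\bG$ be a gamma variable with shape $h$ and rate $\lambda$, and set
$$
w_0(s):=\bbE e^{-s(1+\bG)}=e^{-s}(1+s/\lambda)^{-h}.
$$
Then $w_0'=-\rho w_0$, whereas $U'=-\rho w\le-\rho U$. Hence $\Delta:=w_0-U\ge0$. Moreover, $\Delta'=\rho(w-w_0)$ and $\Delta(0)=\Delta'(0)=\Delta(\infty)=0$. The function $1/\rho(s)$ increases, and $1/(s\rho(s))$ decreases. Integration by parts gives
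$$
\bbE\frac1{1+\bQ}-\bbE\frac1{1+\bG}=\int_0^\infty(w-w_0)\,ds=-\int_0^\infty\Delta\cdot\Big(\frac1\rho\Big)'ds\le0.
$$
Similarly, by the formula $\ln a=\int_0^\infty(e^{-s}-e^{-as})s^{-1}ds$,
$$
\bbE\ln(1+\bQ)-\bbE\ln(1+\bG)=\int_0^\infty\frac{w_0-w}s\,ds=\int_0^\infty\Delta\cdot\Big(\frac1{s\rho}\Big)'ds\le0.
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lExamples}]
These densities are bounded and have all moments, so Condition~\ref{condData} holds. Condition~\ref{condLight} is invariant under invertible affine maps. It is also preserved by products. For part (a), this is clear. For part (b), note that $(y_1,y_2)\mapsto(-y_1,y_2)$ is a symmetry of the product. So an admissible $A$ is block diagonal with admissible blocks, and the weighted measure is again a product of symmetric measures. Both sides of (b) are then block diagonal, and the inequality holds in each block.

It remains to treat one density $f(|y|^2)$. It is a mixture of uniform densities on centered balls, and the admissible matrices are scalar. Thus (b) reduces to the inequality
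\begin{equation}\label{eqRadial}
\Cov_A(|\by|^2,|\by|^2)\le(\bbE_A|\by|^2)^2/h.
\end{equation}
Let $p_1$ be the density of $|\by|^2$ under the weighted measure, and let $p_2$ be the gamma density with shape $h$ and the same mean. The ratio $p_1/p_2$ is log-concave, so $\{p_1>p_2\}$ is an interval. Unless $p_1=p_2$, the equality of the masses and of the means forces its endpoints to satisfy $0<r_1<r_2<\infty$. Then $\int(r-r_1)(r-r_2)(p_1-p_2)\,dr\le0$. So the variance of $p_1$ is at most that of $p_2$, which is~\eqref{eqRadial}.
\end{proof}

\section{Proof of Lemma~\ref{lGauss}}\label{appGauss}

{\bf 1.} By symmetry, $\nabla_mF(m_*,\Sigma,\ep)=0$ for all $\Sigma$ and $\ep$. Hence $\dot m=-(V^{-1}+o(1))(m-m_*)$. Thus both $m-m_*$ and $\dot m$ decay exponentially.

{\bf 2.} Put $X:=\tVest=\Sigma/\omega$. By~\eqref{eqSigma},
$$
\dot X=-k_1g-(n\langle g,X\rangle+\eta)X,\qquad k_1:=\frac{k^2}\omega,\quad n:=\frac\omega{\nu^2(\nu+1)^2},\quad\eta:=\ep\dot\alpha\Big(1-\frac{\ep\omega'}\omega\Big).
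$$
By~\eqref{eqLimits} and~\eqref{eqGaussBasic}, $k_1$ has a positive limit, $g=O(t^{-1})$, and
$$
\eta\sim\frac1{4t},\qquad n\sim\frac{\alpha^2\|V\|^2}{\beta_*^2}\sim\frac{t^{1/2}}{4\theta_0\|V\|^2}.
$$
In particular, $\dot X=O(t^{-1/2})$.

Regard $g$ as a smooth function of $(m,X,\ep)$, and let $H:=\partial g/\partial X=\omega\nabla_\Sigma^2F$. This operator is self-adjoint and has a positive definite limit. Since $\dot m,\dot X,\dot\ep\to0$, we also have $\dot H\to0$. By~\eqref{eqOmega}, $g(m_*,V,\ep)=0$ for all small $\ep$, so that $\partial_\ep g=O(t^{-1})$ on the trajectory. As $\dot\ep=O(t^{-5/4})$, we obtain $\dot g=H\dot X+o(t^{-3/2})$.

{\bf 3.} Set $\theta:=\theta_0t^{-3/2}$, $Y:=g+\theta X$, and $\xi:=\langle Y,X\rangle$. We must show that $Y=o(t^{-3/2})$. By the choice of $\theta_0$,
$$
\eta_1:=\eta-n\theta\|X\|^2-k_1\theta=o(t^{-1}).
$$
Since $\dot X=-k_1Y-(n\xi+\eta_1)X$ and $\frac d{dt}(\theta X)=o(t^{-3/2})$, we have
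\begin{align}
\dot Y&=-k_1HY-(n\xi+\eta_1)HX+o(t^{-3/2}),\label{eqY}\\
\dot\xi&=-n\langle HX,X\rangle\xi+O(\|Y\|)+o(t^{-1}).\label{eqXi}
\end{align}
To remove the large coefficient $n$ from~\eqref{eqY}, we introduce
$$
\Pi Y:=H^{-1}Y-\frac{\langle Y,X\rangle}{\langle HX,X\rangle}X,\qquad W:=\langle\Pi Y,Y\rangle.
$$
The operator $\Pi$ is self-adjoint and nonnegative, $\Pi HX=0$, and $\dot\Pi\to0$. Moreover, $W\le C\|Y\|^2$ and $\|Y\|^2\le C(W+\xi^2)$. Therefore, for large $t$,
\begin{equation}\label{eqW}
\begin{aligned}
\dot W&=-2k_1\left(\|Y\|^2-\xi\frac{\langle HX,Y\rangle}{\langle HX,X\rangle}\right)+o(1)\|Y\|^2+o(t^{-3/2})\|Y\|\\
&\le-cW+C\xi^2+o(t^{-3}).
\end{aligned}
\end{equation}

{\bf 4.} We use the following comparison principle. Let $u\ge0$ be locally Lipschitz and $\dot u\le-b(t)(u-v)$, where $b(t)\ge c$ and $v\ge0$. Then $v=O(t^{-p})$ implies $u=O(t^{-p})$, and $v=o(t^{-p})$ implies $u=o(t^{-p})$. Indeed, $\frac d{dt}(t^pu)\le-\frac b2(t^pu-2t^pv)$ for large $t$.

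We apply it alternately to $|\xi|$ in~\eqref{eqXi}, where $b$ is of order $t^{1/2}$, and to $W$ in~\eqref{eqW}. Starting from $Y=O(t^{-1})$, we get $\xi=O(t^{-3/2})$, then $W=O(t^{-3})$, and so $Y=O(t^{-3/2})$. With this bound, a second pass gives $\xi=o(t^{-3/2})$, then $W=o(t^{-3})$, and finally $Y=o(t^{-3/2})$. This proves the lemma.

\end{document}
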